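\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{A short proof of the oracle bounds for low-rank matrix recovery from few linear measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of an approximately low-rank $n\times n$ matrix from $m$ noisy Gaussian measurements. Cand\`es and Plan showed that, up to a constant, nuclear-norm minimization attains the ideal bias-variance trade-off on the leading singular values and pays only the Frobenius norm of the remaining ones.

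We give a short, self-contained proof. It rests on one deterministic inequality, which also yields their minimax and oracle upper bounds for exactly low-rank matrices. The proof needs no rank-penalized intermediate estimate, no quotient property, and no separation into noise regimes. It also removes the hypothesis $m\le cn^2/\log n$.
\end{abstract}

\section{Introduction}

A matrix with few significant singular values can be estimated from far fewer measurements than it has entries, a fact used in fields from control to quantum tomography. In the standard model, an unknown $M\in\R^{n\times n}$ is observed through
\begin{equation}\label{eq:model}
y=\cA(M)+z,\qquad [\cA(M)]_i=\ip{A_i}{M},
\end{equation}
where $A_1,\dots,A_m$ are known and $z\in\R^m$ is noise. We study the matrix Dantzig selector \cite{DS,CP09}, that is, any solution $\hat M$ of
\begin{equation}\label{eq:ds}
\begin{array}{ll}
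\text{minimize} & \|X\|_*\\
\text{subject to} & \|\cA^*(y-\cA(X))\|\le\lambda .
\end{array}
\end{equation}

Building on Recht, Fazel and Parrilo \cite{RFP}, Cand\`es and Plan \cite{CP09} announced a sequence of error bounds for $\hat M$. The sequence culminates in \cite[Theorem 6]{CP09}, which allows $M$ to have full rank. Our purpose is to prove this theorem simply, along with the upper bounds that lead to it.

The proofs appeared in \cite{CP11}, and they overcome two obstacles. First, the natural low-rank approximation of $M$ need not be feasible for \eqref{eq:ds}. This is handled by introducing a rank-penalized estimate and showing that it is close to both $M$ and $\hat M$. Second, the usual stability bounds involve the nuclear norm of the tail of $M$, whereas the theorem involves its Frobenius norm. This is handled by proving a nuclear norm quotient property, modeled on Wojtaszczyk's \cite{Woj}, which is the source of the upper limit on $m$. The two tools are then combined differently according to the noise level.

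Later work has weakened the isometry hypotheses for low-rank matrices \cite{CZ,Zhang26} and established quotient properties for other ensembles \cite{Liu,KKM}. For the full-rank theorem with Gaussian measurements, we know of no simpler proof than that of \cite{CP11}.

Our argument compares $\hat M$ directly with a truncation $X$ of $M$, feasible or not, and tracks the excess $\|\hat M\|_*-\|X\|_*$. Every feasible matrix gives an upper bound on this number. We use two: a Lasso solution, and the sum of $X$ and the projection of $M-X$ onto the span of the $A_i$. The two bounds enter at different points of a single calculation, so there is no need to ask which is better.

The ingredients have precedents. The feasibility of the Lasso for the Dantzig constraint is well known; see Bickel, Ritov and Tsybakov \cite{BRT}. Replacing the tail by an object with the same measurements is the idea behind \cite{Woj}, and Liu \cite{Liu} obtained the quotient property for Pauli measurements from their orthogonality. We use Mirsky's inequality as in Oymak et al.\ \cite{OMFH}, and the block decomposition of Cand\`es, Romberg and Tao \cite{CRT}; see \cite{KKRT} for the null space formulation of these steps. An additive defect in the cone condition also appears in Zhang's analysis of the Lasso \cite{Zhang26}. Our covering argument is a two-factor variant of the one in \cite{CP11}. The contribution here is the way these are combined.

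\subsection{Organization of the paper}
Section \ref{sec:results} states the results and compares them with those of \cite{CP09}. The main one is Theorem \ref{teo:main}. Section \ref{sec:proofs} contains all the proofs. We do not revisit the minimax lower bound or the survey of matrix completion in \cite{CP09}.

\subsection{Notation}
We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms, and $\ip{X}{Y}=\operatorname{Tr}(X^*Y)$. Singular values $\sigma_i(X)$ are in decreasing order and vanish for $i>n$. We abbreviate $\sigma_i=\sigma_i(M)$ and let $M_s$ be the sum of the first $s$ terms of a fixed singular value decomposition of $M$, with $M_0=0$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

\section{Random linear measurements}\label{sec:results}

\begin{definition}
For an integer $r\ge0$, the isometry constant $\delta_r$ is the least $\delta\ge0$ such that
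\[
(1-\delta)\|X\|_F^2\le\|\cA(X)\|_2^2\le(1+\delta)\|X\|_F^2
\]
whenever $\rank(X)\le r$.
\end{definition}

Thus $\delta_0=0$, and $\delta_r=\delta_n$ for $r\ge n$. If $r\le n$ and $\delta_r<1$, then $\cA$ is injective on the matrices supported on $r$ fixed rows, so $m\ge nr$. Random ensembles match this count up to a constant. The following is \cite[Theorem 2]{CP09}, which we reprove.

\begin{theorem}\label{teo:rip}
Fix $0<\delta<1$. Suppose that for each $0<t<1$ there are $C_t,c_t>0$ such that, for every fixed $X$, the inequality
\begin{equation}\label{eq:conc}
\bigl|\|\cA(X)\|_2^2-\|X\|_F^2\bigr|\le t\|X\|_F^2
\end{equation}
fails with probability at most $C_te^{-c_tm}$. If $m\ge D_0nr$, then $\delta_r\le\delta$ with probability at least $1-Ee^{-dm}$. Here $D_0,E,d>0$ depend only on $\delta$ and on the constants $C_t,c_t$.
\end{theorem}

We call $\cA$ \emph{Gaussian} if all entries of all the $A_i$ are independent $N(0,1/m)$ variables. In that case $\|\cA(X)\|_2^2$ has the law of $\|X\|_F^2\,\chi_m^2/m$, and the hypothesis follows from the standard bound \cite[Chapter 2]{Wai}
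\begin{equation}\label{eq:chi}
\Prob(|\chi_k^2-k|>tk)\le2e^{-kt^2/8},\qquad 0<t<1.
\end{equation}

\subsection{A deterministic error bound}

All of our error bounds come from the next statement, in which $M$ and $z$ are arbitrary.

\begin{theorem}\label{teo:det}
Suppose that $r\ge1$, $\delta_{4r}\le\sqrt2-1$ and $\|\cA^*(z)\|\le\lambda/2$. Let $X,Y$ satisfy $\cA(X+Y)=\cA(M)$ and $s:=\rank(X)\le r$. Then
\begin{equation}\label{eq:det}
\|\hat M-X\|_F\lesssim\lambda\sqrt s+\|\cA(Y)\|_2+\frac{\|Y\|_*}{\sqrt r}.
\end{equation}
\end{theorem}

The two ranks play different roles. The noise is charged only for the rank $s$ of $X$, while the nuclear norm of $Y$ is discounted by the full rank $r$ at which the isometry holds. Moreover, $Y$ may be any matrix with the same measurements as $M-X$.

\subsection{Minimax and oracle error bounds}

In the next two theorems, $z$ is independent of $\cA$ and has i.i.d.\ $N(0,\sigma^2)$ entries. As in \cite{CP11}, we take
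\[
\lambda=16\sqrt n\,\sigma .
\]
Any larger constant in place of $16$ works as well, with a corresponding change in $C$ below.

\begin{theorem}\label{teo:oracle}
Suppose that $1\le r\le n$, $\rank(M)\le r$ and $\delta_{4r}\le\sqrt2-1$. With probability at least $1-e^{-n}$,
\[
\|\hat M-M\|_F^2\le C\sum_{i=1}^r\min(\sigma_i^2,n\sigma^2)\le Cnr\sigma^2,
\]
where $C$ is an absolute constant.
\end{theorem}

This gives Theorems 3 and 5 of \cite{CP09}. The latter is printed there with failure probability $De^{-dm}$, but the exponent should be $n$, as it is in \cite{CP11}. Indeed, let $\cA$ list all $m=n^2$ entries. The event $|z_1|>2\lambda$ has probability $e^{-O(n)}$ and forces $\|\hat M-M\|_F\ge\lambda$, however small $M$ is.

\subsection{Approximately low-rank matrices}

We now come to the main theorem.

\begin{theorem}\label{teo:main}
Fix any $M$ and any $m\ge1$, and let $\cA$ be Gaussian. Let $\bar r$ be the largest $r\in\{0,\dots,n\}$ with $\delta_{4r}\le\frac12(\sqrt2-1)$. With probability at least $1-De^{-d\min(m,n)}$,
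\begin{equation}\label{eq:main}
\|\hat M-M\|_F^2\le C\Bigl(\sum_{i\le\bar r}\min(\sigma_i^2,n\sigma^2)+\sum_{i>\bar r}\sigma_i^2\Bigr),
\end{equation}
where $C,D,d>0$ are absolute constants.
\end{theorem}

For $m\ge n$ this is \cite[Theorem 6]{CP09}, without its assumption $m\le cn^2/\log n$. The similar assumption in \cite{CP11} is described there as a likely artifact of the proof, and Theorem \ref{teo:main} confirms this for \eqref{eq:ds}.

For $m<n$ no positive rank satisfies the isometry condition, so $\bar r=0$. In this degenerate range the exponent $\min(m,n)$ cannot be replaced by $n$. To see why, take $m=1$, $M=0$ and $\sigma>0$. Then \eqref{eq:main} says that $\hat M=0$, which means $|z_1|\,\|A_1\|\le\lambda$. Since $\|A_1\|\ge\sqrt n/2$ with probability at least $1/2$, this fails with probability bounded below independently of $n$.

\section{Proofs}\label{sec:proofs}

Apart from Gaussian tail bounds and \eqref{eq:chi}, we quote two classical facts. The first is Mirsky's inequality \cite{Mirsky}: for all $P,Q\in\R^{n\times n}$,
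\begin{equation}\label{eq:mirsky}
\sum_i|\sigma_i(P)-\sigma_i(Q)|\le\|P-Q\|_* .
\end{equation}
The second is that the unit ball of a $k$-dimensional normed space contains a $t$-net of at most $(1+2/t)^k$ points \cite[Chapter 5]{Wai}.

\subsection{Proof of Theorem \ref{teo:det}}

Put $H=\hat M-X$, $a=\|\cA(H)\|_2$, $b=\|\cA(Y)\|_2$, and
\[
\epsilon=\max(\|\hat M\|_*-\|X\|_*,\,0).
\]
Split the singular value decomposition of $H$ as $H^{(0)}+H^{(1)}+\cdots$, where $H^{(0)}$ holds the first $4r$ terms and each later block holds the next $3r$. Let $h=\|H^{(0)}\|_F$.

\emph{Step 1: two bounds on the excess.} We claim that
\begin{equation}\label{eq:excess}
\epsilon\le\|Y\|_*\qquad\text{and}\qquad\lambda\epsilon\le b^2 .
\end{equation}
The matrix $X+Y$ has residual $z$, so it is feasible for \eqref{eq:ds}. This gives the first bound. For the second we may assume $\lambda>0$. Let $L$ minimize
\[
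F(Z)=\|\cA(M-Z)\|_2^2+\lambda\|Z\|_* .
\]
Subgradients of the nuclear norm have operator norm at most one, so optimality gives $\|\cA^*\cA(M-L)\|\le\lambda/2$. Since $\|\cA^*(z)\|\le\lambda/2$, the matrix $L$ is feasible. Therefore
\[
\lambda\|\hat M\|_*\le\lambda\|L\|_*\le F(L)\le F(X)=b^2+\lambda\|X\|_* .
\]

\emph{Step 2: the cone condition.} By \eqref{eq:mirsky} with $P=H$ and $Q=-X$,
\[
\|\hat M\|_*\ge\|X\|_*-\sum_{i\le s}\sigma_i(H)+\sum_{i>s}\sigma_i(H).
\]
As $\sum_{i\le s}\sigma_i(H)\le\sqrt s\,h$, we obtain
\begin{equation}\label{eq:cone}
\sum_{i>s}\sigma_i(H)\le\sqrt s\,h+\epsilon,\qquad\|H\|_*\le2\sqrt s\,h+\epsilon .
\end{equation}

\emph{Step 3: the measured error.} Feasibility of $\hat M$ gives $\|\cA^*\cA(\hat M-M)\|\le3\lambda/2$. Since $\cA(H)=\cA(\hat M-M)+\cA(Y)$,
\begin{align*}
a^2&=\ip{\cA^*\cA(\hat M-M)}{H}+\ip{\cA(Y)}{\cA(H)}\\
&\le\tfrac32\lambda\|H\|_*+\tfrac12(a^2+b^2).
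\end{align*}
By \eqref{eq:cone} and $\lambda\epsilon\le b^2$, it follows that
\begin{equation}\label{eq:pred}
a^2\le3\lambda\|H\|_*+b^2\le6\lambda\sqrt s\,h+4b^2 .
\end{equation}

\emph{Step 4: the isometry.} For $j\ge1$, each singular value in $H^{(j)}$ is at most the average of the $3r$ singular values just before that block. Summing over $j$ and using \eqref{eq:cone} with $s\le r$,
\[
\tau:=\sum_{j\ge1}\|H^{(j)}\|_F\le\frac{\sum_{i>r}\sigma_i(H)}{\sqrt{3r}}\le\frac{h+\epsilon/\sqrt r}{\sqrt3}.
\]
We have $\sqrt{1-\delta_{4r}}\ge0.75$ and $\sqrt{1+\delta_{4r}}\le1.2$, so
\begin{align*}
0.75\,h\le\|\cA(H^{(0)})\|_2&\le a+1.2\,\tau\\
&\le a+0.7\,(h+\epsilon/\sqrt r).
\end{align*}
Thus $h\lesssim a+\epsilon/\sqrt r$. With \eqref{eq:pred} this gives $h^2\lesssim\lambda\sqrt s\,h+b^2+\epsilon^2/r$, and hence
\[
\|H\|_F\le h+\tau\lesssim\lambda\sqrt s+b+\epsilon/\sqrt r .
\]
The bound $\epsilon\le\|Y\|_*$ finishes the proof. \hfill$\square$

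\subsection{Covering, and proof of Theorem \ref{teo:rip}}

Let $S_r=\{X:\rank(X)\le r,\ \|X\|_F\le1\}$.

\begin{lemma}\label{lem:net}
For $0<t<1$ there is a set $\cN\subset S_r$ of at most $(1+2/t)^{2nr}$ points such that $S_r\subset\cN+tS_r+tS_r$.
\end{lemma}

\emph{Proof.} The elements of $S_r$ are exactly the products $UV$ with $U\in\R^{n\times r}$, $\|U\|\le1$ and $V\in\R^{r\times n}$, $\|V\|_F\le1$. Take a $t$-net of each of these two unit balls, in its own norm, and let $\cN$ consist of the products of net points. If $U_0,V_0$ are the net points nearest to $U,V$, then
\[
UV=U_0V_0+(U-U_0)V+U_0(V-V_0),
\]
and the last two terms lie in $tS_r$. \hfill$\square$

\emph{Proof of Theorem \ref{teo:rip}.} Take $t=\delta/18$ and $D_0=4c_t^{-1}\log(1+2/t)$. By a union bound, \eqref{eq:conc} holds on all of $\cN$ except with probability $C_te^{-c_tm/2}$. On this event $\bigl|\|\cA(X)\|_2-\|X\|_F\bigr|\le t$ for $X\in\cN$. Let $\eta$ be the maximum of the same quantity over $S_r$. Lemma \ref{lem:net} and the triangle inequality give
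\[
\eta\le t+2t(1+\eta)+2t .
\]
Hence $\eta\le5t/(1-2t)\le\delta/3$, and $\delta_r\le2\eta+\eta^2\le\delta$. \hfill$\square$

The same net controls the noise.

\begin{lemma}\label{lem:noise}
Let $W$ be a random matrix such that, for each $X\in S_1$, the variable $\ip WX$ is centered Gaussian with variance at most $\sqrt2\,\sigma^2$. Then $\|W\|\le8\sqrt n\,\sigma$ with probability at least $1-e^{-n}$.
\end{lemma}

\emph{Proof.} Since $\|W\|=\max_{X\in S_1}\ip WX$, Lemma \ref{lem:net} with $t=1/4$ gives $\|W\|\le2\max_{X\in\cN}\ip WX$. The last maximum exceeds $4\sqrt n\,\sigma$ with probability at most $81^ne^{-4\sqrt2\,n}\le e^{-n}$. \hfill$\square$

\subsection{Proof of Theorem \ref{teo:oracle}}

Given $r$, let $s$ be the number of indices $i\le r$ with $\sigma_i>\sqrt n\,\sigma$, and put $R=M-M_s$. For any $M$,
\begin{equation}\label{eq:split}
sn\sigma^2+\|R\|_F^2=\sum_{i\le r}\min(\sigma_i^2,n\sigma^2)+\sum_{i>r}\sigma_i^2 .
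\end{equation}
In both remaining proofs it therefore suffices to show
\begin{equation}\label{eq:goal}
\|\hat M-M_s\|_F\lesssim\lambda\sqrt s+\|R\|_F .
\end{equation}

Condition on $\cA$. For $X\in S_1$, the variable $\ip{\cA^*(z)}{X}$ has variance $\sigma^2\|\cA(X)\|_2^2\le\sqrt2\,\sigma^2$. By Lemma \ref{lem:noise}, $\|\cA^*(z)\|\le\lambda/2$ with probability at least $1-e^{-n}$. Since $\rank(R)\le r$, we have $\|\cA(R)\|_2\lesssim\|R\|_F$ and $\|R\|_*\le\sqrt r\,\|R\|_F$. Theorem \ref{teo:det} with $X=M_s$ and $Y=R$ gives \eqref{eq:goal}. \hfill$\square$

\subsection{Proof of Theorem \ref{teo:main}}

Let $\cP$ be the orthogonal projection of $\R^{n\times n}$ onto the span of $A_1,\dots,A_m$, so that $\cA\cP=\cA$. Put $q=\min(m/n,n)$. We first check that the following hold together with probability at least $1-De^{-d\min(m,n)}$:
\begin{enumerate}
\item[(a)] $\|\cA^*(z)\|\le\lambda/2$;
\item[(b)] each $R=M-M_k$ with $0\le k\le\min(m,n)$ obeys
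\[
\|\cA(R)\|_2^2\le\tfrac43\|R\|_F^2,\qquad\|\cP(R)\|_F^2\le\frac{2q}{n}\|R\|_F^2;
\]
\item[(c)] $q\lesssim\bar r+1$.
\end{enumerate}

For (a), the bound \eqref{eq:chi} gives $\|z\|_2^2\le\frac43m\sigma^2$ except with probability $2e^{-m/72}$. Given such a $z$ and $X\in S_1$, the variable $\ip{\cA^*(z)}{X}$ is centered Gaussian with variance at most $\|z\|_2^2/m\le\sqrt2\,\sigma^2$. So Lemma \ref{lem:noise} applies.

For (b), fix $R\ne0$. The first inequality follows from \eqref{eq:chi}, and the second is trivial if $m\ge n^2$. If $m<n^2$, the range of $\cP$ is a uniformly random $m$-dimensional subspace. By rotation invariance, $\|\cP(R)\|_F^2/\|R\|_F^2$ has the law of
\[
\frac{g_1^2+\dots+g_m^2}{g_1^2+\dots+g_{n^2}^2}
\]
with independent standard normal $g_i$. Applying \eqref{eq:chi} with $t=1/3$ to the numerator and the denominator bounds this ratio by $2m/n^2=2q/n$. A union bound over $k$ shows that (b) fails with probability at most $6(m+1)e^{-m/72}$.

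For (c), apply Theorem \ref{teo:rip} with $\delta=\frac12(\sqrt2-1)$ at rank $4r_0$, where $r_0=\min(\lfloor m/(4D_0n)\rfloor,n)$. Except with probability $Ee^{-dm}$ we get $\bar r\ge r_0$, and $q\lesssim r_0+1$.

Now assume (a)--(c), and define $s$ and $R$ as in \eqref{eq:split} with $r=\bar r$. Since $n\bar r\le m$, we have $s\le\min(m,n)$, so (b) applies to this $R$. Take
\[
X=M_s,\qquad Y=\cP(R).
\]
Then $\cA(X+Y)=\cA(M)$ and $\|\cA(Y)\|_2=\|\cA(R)\|_2\lesssim\|R\|_F$. By Cauchy--Schwarz on the $n$ singular values of $Y$,
\[
\|Y\|_*^2\le n\|Y\|_F^2\le2q\|R\|_F^2\lesssim(\bar r+1)\|R\|_F^2 .
\]
If $\bar r\ge1$, Theorem \ref{teo:det} with $r=\bar r$ gives \eqref{eq:goal}. If $\bar r=0$, then $X=0$ and $Y$ is feasible, so $\|\hat M\|_F\le\|\hat M\|_*\le\|Y\|_*\lesssim\|R\|_F$, which is again \eqref{eq:goal}. In view of \eqref{eq:split}, this proves \eqref{eq:main}. \hfill$\square$

\section{Conclusion}

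The error bounds of Cand\`es and Plan for the matrix Dantzig selector follow from the single inequality \eqref{eq:det}. Three observations account for the simplification.
\begin{enumerate}
\item The comparison matrix need not be feasible. The Lasso supplies a feasible matrix of small nuclear norm, and neither its rank nor its distance to $M$ has to be estimated.
\item A random projection shrinks the tail by about $\sqrt m/n$, and passing to the nuclear norm costs at most $\sqrt n$. The product $\sqrt{m/n}$ is exactly the factor that \eqref{eq:det} can absorb.
\item The two resulting bounds on the excess are used together, so one calculation covers every noise level.
\end{enumerate}

We end with a question. Beyond the restricted isometry property and the noise bound, the proof of Theorem \ref{teo:main} uses only the two estimates in (b). Which structured ensembles satisfy them with exponentially high probability?

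\end{document}
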